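# Goal-Oriented Quantization with Convex Regions: Loss Exponent for Smooth Decision Functions, Design, and Application to Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver minimizes a goal function $f(x;g)$ knowing only a quantized version of the parameter $g$. We ask how small the optimality loss can be when the $M$ quantization regions must be convex. We assume that $g$ has a positive continuous density on a convex body and that the loss is comparable to a power $\kappa\ge1$ of the decision error. For every nonconstant smooth decision function, the best loss is $M^{-\kappa/D+o(1)}$, where $D$ is an explicit affine invariant of the Taylor expansions of that function. For analytic decision functions, $D$ is rational and the loss has exact order $M^{-\kappa/D}$. No rank or curvature condition is needed. The hardest goals are characterized by the noncommutative rank of a space of Hessians, although second derivatives do not determine $D$ in general. A multistage quantizer approaches the optimal exponent, which we compute for several resource allocation goals.

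## I. Introduction

In many communication systems, data are sent so that a decision can be taken. A transmitter needs channel gains to choose its powers, and an aggregator needs a load profile to schedule consumption. Zou, Zhang, Lasaulce, Saludjian and Poor [1] model this situation by a goal function $f(x;g)$ and a decision function $\chi(g)$ that minimizes it. Their goal-oriented quantizer is judged by the optimality loss (OL) incurred when $\chi$ is applied to the quantized parameter. They also raise the problem of relating the regularity of a goal to the difficulty of quantizing for it.

For $g\in\mathbb R^p$, the high resolution (HR) bounds of [1] have order $M^{-2/p}$, as in conventional quantization [2]. Their lower bound vanishes when the Jacobian of $\chi$ has rank $r<p$. In that case one can do better by merging parameters that lead to the same decision. The regions then follow the level sets of $\chi$, which are usually curved. In contrast, Euclidean nearest-neighbor search, trees of linear tests, and linear transforms followed by scalar converters [3] all produce convex regions. This paper asks: *for a given goal, how much of the goal-oriented gain survives when the regions must be convex?*

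For some goals convexity comes at no cost. For quadratic power scheduling, for example, the optimal regions are Voronoi cells [4]. For general goals, the closest results come from approximation theory. Davydov [5] showed that a scalar function with two derivatives can be approximated to order $M^{-2/(p+1)}$ by constants on $M$ convex cells. He also showed that this order cannot be improved if the Hessian is definite somewhere. Davydov, Kozynenko and Skorokhodov [6] extended the upper bound to larger Sobolev classes. These results give the worst case for scalar functions. We determine the exponent of each individual smooth function, scalar or vector-valued, and the exact order of each analytic one.

Several ideas used below have earlier sources. Optimizing over linear changes of variables is central to Mirebeau's work on anisotropic finite elements [7] and Gressman's work on affine curvature [8]. Our invariant is a variant, restricted to linear coordinates, of the reciprocal of Varchenko's Newton distance [9]. The proofs use the convexity discovered by Kempf and Ness [10], Hörmander's slowly varying metrics [11], and the gluing of perturbed local Delaunay triangulations [12], [13]. The main new step is to select, at every point, an ellipsoid of nearly maximal volume on which $\chi$ is almost constant, so that the ellipsoids vary slowly even across the singularities of $\chi$.

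Sec. II states the problem. Sec. III gives the optimal exponent and relates it to curvature. Sec. IV describes an algorithm, Sec. V treats resource allocation goals, and Sec. VI concludes. The proofs are in the appendices.

## II. Problem Formulation

Let $\mathcal G\subset\mathbb R^p$ be compact and convex with nonempty interior. The density $\phi$ of $g$ is supported on $\mathcal G$, and is continuous and positive in its interior. Let $\chi(g)\in\mathbb R^d$ minimize $f(\cdot\,;g)$ over the feasible decisions.

**Definition II.1.** A *convex $M$-quantizer* $Q$ partitions $\mathcal G$ into at most $M$ convex sets $\mathcal G_j$ and maps each $\mathcal G_j$ to a representative $z_j\in\mathcal G$. Its OL, as in [1] with normalizing factor one, is
$$
L(Q;f)=\int_{\mathcal G}\big[f(\chi(Q(g));g)-f(\chi(g);g)\big]\phi(g)\,dg .
$$
We write $L_M$ for the infimum of $L(Q;f)$ over convex $M$-quantizers.

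Two assumptions hold throughout.

- **(H1)** The function $\chi$ is not constant on $\mathcal G$ and extends to a $C^\infty$ map on a neighborhood of $\mathcal G$.
- **(H2)** For some $\kappa\ge1$ and $c,C>0$, all $g\in\mathcal G$ and all $x\in\chi(\mathcal G)$,
$$
c|x-\chi(g)|^\kappa\le f(x;g)-f(\chi(g);g)\le C|x-\chi(g)|^\kappa .
$$

We call $\chi$ *analytic* if the extension can be taken real analytic. The exponent $\kappa$ plays the same role as in [1]. It equals $2$ for smooth, strongly convex goals with interior minimizers.

The letters $c,C$ denote positive constants that do not depend on the resolution and may change from line to line. We write $u\asymp v$ when $cv\le u\le Cv$, and $|P|$ for the volume of a set $P$.

## III. Convex Quantization in the High Resolution Regime

### A. Optimal order of the OL

Consider a box centered at $g$ with sides $\delta^{a_i}$ along directions $e_i$. On this box, the Taylor term of multi-index $\alpha$ has size $\delta^{a\cdot\alpha}$ unless its coefficient vanishes. A decision error $O(\delta)$ therefore calls for the following condition, where $\partial_e^\alpha=\partial_{e_1}^{\alpha_1}\cdots\partial_{e_p}^{\alpha_p}$.

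**Definition III.1.** A basis $e_1,\dots,e_p$ of $\mathbb R^p$ with weights $a_1,\dots,a_p\in[0,1]$ is *admissible at $g$* if
$$
\partial_e^\alpha\chi(g)=0\qquad\text{for all }\alpha\ne0\text{ with }a\cdot\alpha<1. \tag{1}
$$
Let $D(g)$ be the least value of $\sum_i a_i$ over admissible weighted bases. The *effective dimension* is $D=\sup_{g\in\mathcal G}D(g)$.

For a fixed basis, finding the best weights is a linear program. One always has $1\le D\le p$.

**Proposition III.2.** *Assume (H1) and (H2).*

1. *As $M\to\infty$, $L_M=M^{-\kappa/D+o(1)}$.*
2. *If $\chi$ is analytic, then $D$ is rational and*
$$
L_M\asymp M^{-\kappa/D}.
$$

*In both cases, the upper bound holds for the loss at every $g\in\mathcal G$, with a quantizer that does not depend on $\phi$.*

*Proof.* See Appendix A. ∎

For $p=1$ we recover the order $M^{-\kappa}$ found in [1]. In higher dimension, the rank and curvature of an analytic $\chi$ may degenerate in complicated ways, yet no logarithmic factor appears.

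### B. Which goals are hard to quantize?

Let $r(g)$ be the rank of the Jacobian of $\chi$ at $g$, let $\mathcal K_g$ be its kernel, and put $r=\max_{\mathcal G}r(g)$. The restriction $B_g$ of $\nabla^2\chi(g)$ to $\mathcal K_g\times\mathcal K_g$ measures the curvature of the level set through $g$. Define
$$
\nu(g)=\min\{\operatorname{codim}U+\operatorname{codim}W:\ B_g(U,W)=0\},
$$
where $U,W$ are subspaces of $\mathcal K_g$ and codimensions are taken in $\mathcal K_g$. By [14], $\nu(g)$ is the *noncommutative rank* of the space of matrices spanned by the components of $B_g$. For a single matrix it is the ordinary rank. For rational data it can be computed in polynomial time [15].

**Proposition III.3.** *Assume (H1).*

1. *At every $g\in\mathcal G$,*
$$
r(g)+\frac{\nu(g)}2\ \le\ D(g)\ \le\ \frac{p+r(g)}2-\frac{p-r(g)-\nu(g)}6 .
$$
*The left inequality is an equality if $\chi$ is a polynomial of degree at most two.*
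2. *One has $D=(p+r)/2$ if some $g$ satisfies $r(g)=r$ and $\nu(g)=p-r$. Otherwise $D\le(p+r)/2-1/6$.*
3. *If $r=1$, then $D=1+\frac12\max\{\nu(g):r(g)=1\}$.*
4. *Let $\chi$ be analytic. If its level sets are locally affine at all interior points of rank $r$, then $D=r$. Otherwise $D\ge r+\frac12$.*

*Proof.* See Appendix B. ∎

Part 2 identifies the hardest goals of a given rank. It also shows that convex regions improve on the conventional order $M^{-\kappa/p}$ whenever $r<p$.

Part 4 identifies the easiest goals. For analytic $\chi$ and unrestricted regions, the optimal OL has order $M^{-\kappa/r}$. Indeed, $\chi(\mathcal G)$ lies in a compact subanalytic set of dimension $r$, which is covered by $O(\delta^{-r})$ balls of radius $\delta$ [16]. Conversely, near a point of rank $r$, the preimage of such a ball has volume $O(\delta^r)$. Thus, for analytic $\chi$, convexity costs a bounded factor when the regular level sets are flat, and a power of $M$ otherwise.

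*Example 1.* Let $\chi(u,v,w)=w+u\times v$ on $\mathbb R^9$, so that $r=3$. The components of $B_g$ span the matrices $\left(\begin{smallmatrix}0&A\\-A&0\end{smallmatrix}\right)$ with $A$ skew-symmetric of size three. Each has rank at most four. However, the skew-symmetric matrices of size three have noncommutative rank three [14], so $\nu=6$ and $D=6$. The ordinary rank would have predicted $D=5$.

*Example 2.* Let $g=(u,y,X,\Gamma,Z,w)\in\mathbb R^{42}$, where $u\in\mathbb R^4$, $y\in\mathbb R^3$, $X$ is a symmetric $4\times4$ matrix, $\Gamma,Z\in\mathbb R^{4\times3}$, and $w\in\mathbb R$. Put
$$
\chi(g)=\big(Z+uy^{\mathsf T}+(X-uu^{\mathsf T})\Gamma,\ \ w+\operatorname{tr}\Gamma^{\mathsf T}\Gamma\big).
$$
Appendix B shows that $D=109/4$, while deleting the cubic term gives $D\le27$. At every point, the two maps have the same first and second derivatives up to a linear change of variables. Hence Jacobians and Hessians do not determine the exponent pointwise, and $2D$ need not be an integer.

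## IV. Proposed Quantization Algorithm

The following quantizer approaches the optimal exponent. Each stage applies an affine transform, selected by the earlier outputs, followed by uniform scalar quantizers. Each region carries an invertible matrix $T$ that records its shape.

**Algorithm 1: Multistage convex quantizer.** The inputs are $\chi$, an integer $m\ge1$, and a number $\lambda\ge1$.

1. Cut $\mathcal G$ by a cubic grid of side $\lambda^{-2}$. Attach $T=\lambda^{-1}I$ to each region.
2. Repeat $m$ times, for each nonempty region and its matrix $T$:
   - Choose a point $g$ in the region.
   - Choose an orthogonal matrix $O$ and weights with $\sum a_i\le D$ such that the columns of $TO$ are admissible at $g$.
   - Put $T'=TO\operatorname{diag}(\lambda^{-a_i})$.
   - Split the region by quantizing each coordinate of $T'^{-1}(\cdot-g)$ uniformly with step $1/\lambda$. Attach $T'$ to the pieces.
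3. Choose any point of each final region as its representative.

**Proposition IV.1.** *Assume (H1) and (H2), and fix $m$. Algorithm 1 produces at most $C\lambda^{2p+mD}$ convex regions, and its loss at every $g$ is at most $C\lambda^{-\kappa(m+1)}$. The constant depends on $m$ but not on $\lambda$.*

*Proof.* See Appendix C. ∎

The resulting exponent $\kappa(m+1)/(2p+mD)$ tends to $\kappa/D$. Once the transforms are stored, encoding takes $m+1$ matrix-vector products and rounding steps. We make no claim about the offline cost of finding optimal admissible bases.

## V. Application to Resource Allocation

We apply Propositions III.2 and III.3 to four goals. The first three are taken from [1]. Under the stated restrictions on the convex body $\mathcal G$, each has an analytic decision function and satisfies (H2) with $\kappa=2$.

**Quadratic control.** The quadratic goal of [1, Sec. V-B] has $\chi(g)=(g_1g_2,\frac12g_1^2g_2^2)$. Its level sets are hyperbolas, so $r=1$ and $D=3/2$.

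**Spectral efficiency.** Let $f=-\sum_{i=1}^p\log(1+x_ig_i/\sigma^2)$ under a total power constraint, with $p\ge2$ and all bands active on $\mathcal G$. Water-filling gives
$$
\chi_i(g)=\frac1p\Big(P_{\max}+\sum_k\frac{\sigma^2}{g_k}\Big)-\frac{\sigma^2}{g_i}.
$$
The kernel $\mathcal K_g$ is spanned by $\xi=(g_i^2)_i$, and $B_g(\xi,\xi)_i=2\sigma^2(\frac1p\sum_kg_k-g_i)$. This vector is nonzero unless all gains are equal. Hence $D=p-\frac12$.

**Consumption scheduling.** Let $f=\|x+g\|_P$ with $1<P<\infty$, nonnegative loads and fixed total energy. Suppose $p\ge2$ and all slots are active on $\mathcal G$. Then $\chi$ is affine of rank $p-1$, so $D=p-1$.

**Power control.** For $K$ links with target signal-to-interference-plus-noise ratio $\gamma$, let
$$
f=\sum_i\Big(g_{ii}x_i-\gamma\sigma^2-\gamma\sum_{k\ne i}g_{ik}x_k\Big)^2 .
$$
Suppose the underlying linear system is invertible with a positive solution throughout $\mathcal G$. For fixed $x$ its equations are affine in $g$, so the level sets are flat and $D=r=K$.

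**Table I. Orders of the OL.**

| Goal | Upper bound of [1] | Best convex regions | Best unrestricted regions |
|---|---|---|---|
| Quadratic control | $M^{-1}$ | $M^{-4/3}$ | $M^{-2}$ |
| Spectral efficiency | $M^{-2/p}$ | $M^{-4/(2p-1)}$ | $M^{-2/(p-1)}$ |
| Scheduling | $M^{-2/p}$ | $M^{-2/(p-1)}$ | $M^{-2/(p-1)}$ |
| Power control | $M^{-2/K^2}$ | $M^{-2/K}$ | $M^{-2/K}$ |

Spectral efficiency and scheduling have the same order when the regions are unrestricted. With convex regions, spectral efficiency is strictly harder.

## VI. Conclusion

Under (H1) and (H2), the loss exponent of convex goal-oriented quantization is $\kappa/D$. The effective dimension $D$ lies between $r$ and $(p+r)/2$ and can depend on derivatives beyond the second. Several questions remain open. We have not determined the leading constant, or treated unbounded sources and changes of active constraints. We also do not know whether trees of linear tests can always reach the exact order in the analytic case.

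## Appendix A: Proof of Proposition III.2

### 1. Preliminaries

Apply Gram–Schmidt to an admissible basis in order of increasing weight, for any scalar product. Each new vector is a combination of old vectors of no larger weight, so (1) is preserved. We may therefore use orthonormal bases.

Condition (1) is closed in $(g,e,a)$. By compactness, the minimum defining $D(g)$ is attained and $D(\cdot)$ is lower semicontinuous. In particular, $D$ is the supremum of $D(g)$ over any dense subset of $\mathcal G$.

For $m\ge1$, define $D_m(g)\le D(g)$ by imposing (1) only for $|\alpha|\le m$. This function is also lower semicontinuous. Its value is that of one of finitely many rational linear programs. Hence $D_m=\max_{\mathcal G}D_m(g)$ is rational and is attained at an interior point. Also $D_m\ge1$, since the Jacobian is nonzero somewhere.

For an invertible matrix $T$, let $\nabla^k\chi(g)\circ T$ be the $k$th derivative of $y\mapsto\chi(g+Ty)$ at $0$. With Frobenius norms, put
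$$
n_g(T)^2=\sum_{k=1}^m\|\nabla^k\chi(g)\circ T\|^2 .
$$
This depends only on $TT^{\mathsf T}$. If $e$ denotes the columns of $T$, then
$$
n_g(T\operatorname{diag}(s_i))^2=\sum_{1\le|\alpha|\le m}\frac{|\alpha|!}{\alpha!}\,|\partial_e^\alpha\chi(g)|^2s^{2\alpha}. \tag{2}
$$
Orthonormalize an optimal basis for the scalar product in which the columns of $T$ are orthonormal. For every $g\in\mathcal G$, this gives an orthogonal $O$ and weights with $\sum a_i\le D_m$ such that
$$
n_g\big(TO\operatorname{diag}(\lambda^{-a_i})\big)\le n_g(T)/\lambda\qquad(\lambda\ge1). \tag{3}
$$
The same argument gives the basis required in Algorithm 1, and (3) holds for that basis too. Below, $\|T\|$ is the operator norm.

### 2. The lower bound

Fix an interior point $g_0$ with $D_0=D(g_0)>0$. We prove
$$
L_M\ge cM^{-\kappa/D_0}. \tag{4}
$$
For an orthonormal basis $e$, let $\mathcal A(e)$ be the set of coordinatewise minimal elements of $\{\alpha\ne0:\partial_e^\alpha\chi(g_0)\ne0\}$. It is finite by Dickson's lemma, and nonempty since $D_0>0$. For $s\in(0,1]^p$,
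$$
s^\alpha\le\eta\ \text{ for all }\alpha\in\mathcal A(e)\quad\Longrightarrow\quad\prod_is_i\le\eta^{D_0}. \tag{5}
$$
This is trivial if $\eta\ge1$. If $\eta<1$, the weights $a_i=\min(1,\log s_i/\log\eta)$ are admissible for $e$, and $s_i\le\eta^{a_i}$.

For each $\alpha\in\mathcal A(e)$, some component of $\partial_{e'}^\alpha\chi(g)$ keeps its sign and stays away from zero when $(e',g)$ is near $(e,g_0)$. Cover the orthogonal group by finitely many such neighborhoods. We obtain a ball $\mathcal B\subset\mathcal G$ about $g_0$ that works for all of them. Shrink it so that its radius is at most one and $\phi\ge c$ on it.

Let $P\subset\mathcal B$ be convex with positive volume. By John's theorem, $P$ contains an open ellipsoid $\{g_P+Ty:|y|<1\}$ whose volume is at least $p^{-p}|P|$. Take the columns of $T$ to be its semiaxes $s_ie_i'$, and let $e$ be a basis from the finite cover whose neighborhood contains $e'$.

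Fix a smooth probability density $\psi$ with compact support in the open unit ball. For $\alpha\in\mathcal A(e)$ and any $x\in\mathbb R^d$, integration by parts gives
$$
cs^\alpha\le\Big|\int\partial_y^\alpha[\chi(g_P+Ty)]\,\psi\,dy\Big|
=\Big|\int[\chi(g_P+Ty)-x]\,\partial^\alpha\psi\,dy\Big|
\le\frac C{|P|}\int_P|\chi-x| .
$$
By (5) and Jensen's inequality, $\int_P|\chi-x|^\kappa\ge c|P|^{1+\kappa/D_0}$. Apply this to $P=\mathcal G_j\cap\mathcal B$ and $x=\chi(z_j)$. These at most $M$ volumes sum to $|\mathcal B|$, so (H2) and convexity of $v\mapsto v^{1+\kappa/D_0}$ give (4).

Part 1 of the proposition follows from (4) and Proposition IV.1.

### 3. Selecting slowly varying ellipsoids

Now let $\chi$ be analytic near $\mathcal G'$, the closed $b$-neighborhood of $\mathcal G$ for some $b>0$. We first choose $m$.

Put $h_k(g,\xi)=\partial_\xi^k\chi(g)$. The ring of analytic germs is Noetherian. Therefore, near each point of $\mathcal G'\times\{|\xi|=1\}$, there is a relation $h_{m+1}=\sum_{k=1}^mA_kh_k$ for some $m$ and some analytic matrices $A_k$. Applying $\xi\cdot\nabla_g$ gives such a relation for each larger $m$ on the same neighborhood. By compactness, one $m$ satisfies $|h_{m+1}|\le C\sum_{k=1}^m|h_k|$ everywhere on this set. Fix it.

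By homogeneity in $\xi$ and equivalence of norms on symmetric tensors,
$$
\|\nabla^{m+1}\chi(g)\circ T\|\le C(1+\|T\|)^m\,n_g(T).
$$
Differentiating $n^2$ along a segment and using Gronwall's inequality, we get
$$
n_{g+T\xi}(T)\le\exp\big(C(1+\|T\|)^m|\xi|\big)\,n_g(T)\qquad(g,\ g+T\xi\in\mathcal G'). \tag{6}
$$

**Lemma A.1.** *There are constants $c,\eta,R>0$ such that, for every $\delta\in(0,1)$, there is a continuous family of positive definite matrices $S_g$, $g\in\mathcal G'$, with the following properties.*

- *(a) $\operatorname{tr}S_g\le1$ and $n_g(S_g^{1/2})\le\delta$.*
- *(b) $\det S_g\ge c\,\delta^{2D_m}$ for $g\in\mathcal G$.*
- *(c) If $|S_g^{-1/2}(g'-g)|\le\eta$, then $e^{-R}S_g\preceq S_{g'}\preceq e^RS_g$.*

*Proof.* Let $\beta_k(S)$ be the logarithm of the $k$th leading principal minor of $S$. Define
$$
N_g(S)=1+\operatorname{tr}S+\delta^{-2}n_g(S^{1/2})^2,
$$
$$
F_g^0=2p\log N_g-\log\det S,\qquad F_g=F_g^0+\sum_{k=1}^p\theta_k\beta_k .
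$$
The numbers $\theta_k>0$ serve to break ties. We take $1,\theta_1,\dots,\theta_p$ linearly independent over $\mathbb Q$, with $\Theta=\sum\theta_k\le1/2$. A further bound on $\Theta$, depending only on $p$ and $m$, is imposed in Step 2.

*Step 1: the minimizer.* Any two positive definite matrices lie on a common *flat*, that is, a family
$$
S(t)=T\operatorname{diag}(e^{t_i})T^{\mathsf T},\qquad t\in\mathbb R^p .
$$
Their distance $\operatorname{dist}(S(t),S(t'))=|t-t'|_\infty$ is the least $R$ such that $e^{-R}S(t)\preceq S(t')\preceq e^RS(t)$.

By (2), on a flat we have $N_g=\sum_{|\alpha|\le m}c_\alpha e^{\alpha\cdot t}$. Here $c_\alpha\ge0$, $c_0=1$, and $c_\alpha>0$ for $|\alpha|=1$. Thus $\log N_g$ is strictly convex in $t$. The Cauchy–Binet formula gives
$$
\beta_k(S(t))=\log\sum_{|I|=k}(\det T_{[k],I})^2e^{\sum_{i\in I}t_i},\qquad [k]=\{1,\dots,k\}.
$$
So $\beta_k$ is convex and $k$-Lipschitz. Since $\log\det S$ is affine, $F_g$ is strictly convex on every flat.

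Eigenvalue interlacing gives $\beta_k\ge\log\det S-p\log N_g$. Since $N_g^p\ge\det S$, it follows that
$$
F_g\ge p\log N_g+\tfrac12\log(N_g^p/\det S).
$$
Each sublevel set therefore lies in a compact set independent of $g$. Hence $F_g$ has a unique minimizer $S_g$, which is continuous in $g$.

Differentiating $F_g(e^sS_g)$ at $s=0$ gives $2p(N_g-1)/N_g\le p$ at $S_g$. Thus $N_g(S_g)\le2$, which proves (a).

*Step 2: volume.* On a flat, replace each logarithm of a sum by the logarithm of its largest term. This turns $F_g^0,\beta_k,F_g$ into maxima of affine functions, denoted $\hat F^0,\hat\beta_k,\hat F$. The errors are bounded in terms of $p$ and $m$. The slopes belong to finite sets independent of $g$, $\delta$ and the flat.

We use Hoffman's bound [17] in the following form. If $h$ is a maximum of affine functions with slopes in a given finite set, and $h(t')\le h(t)$, then some $t''$ satisfies
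$$
h(t'')\le h(t'),\qquad |t''-t|_\infty\le H\,(h(t)-h(t')), \tag{7}
$$
where $H$ depends only on that finite set. Let $H_0$ be the constant for $\hat F^0$, and require $\Theta\le1/(2pH_0)$.

For $g\in\mathcal G$, apply (3) with $T=I$ and $\lambda=1/\delta$. We obtain $S'$ with $N_g(S')\le C$ and $\det S'\ge\delta^{2D_m}$. Take a flat with $S_g=S(t)$ and $S'=S(t')$, and put $\Delta=\hat F^0(t)-\hat F^0(t')$. If $\Delta>0$, then (7) gives
$$
0\le F_g(S(t''))-F_g(S_g)\le C-\Delta+p\Theta H_0\Delta\le C-\Delta/2 .
$$
In all cases, then, $\Delta\le C$. Therefore
$$
-\log\det S_g\le F_g^0(S_g)\le F_g^0(S')+C\le2D_m\log(1/\delta)+C,
$$
which proves (b).

*Step 3: the minimizers of $\hat F$ form a set of bounded diameter.* This set $\Pi$ is nonempty, compact and convex. Let $J\subset\Pi$ be a segment. The convex functions $\hat F^0,\hat\beta_1,\dots,\hat\beta_p$ are affine on $J$, because a positive combination of them is constant there.

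Consider their active slopes at the midpoint of $J$, which are integer vectors. Let $\mathcal L$ be the space of directions $v$ on which, for each of these $p+1$ functions, all active slopes agree. Denote the common values by $l_0(v),\dots,l_p(v)$. The space $\mathcal L$ has a rational basis and contains the direction of $J$.

Minimality in the directions $\pm v$ gives $l_0(v)+\sum\theta_kl_k(v)=0$ on $\mathcal L$. For rational $v$, rational independence forces every $l_k(v)$ to vanish. Hence every $l_k$ vanishes on $\mathcal L$. So each $\hat\beta_k$ is constant on $J$, and each $\beta_k$ varies by at most $C$ on $J$.

For an orthogonal matrix $O$, repeated expansion along the last row gives a permutation $\pi$ such that $\det O_{[k],\pi([k])}\ne0$ for all $k$. By compactness of the orthogonal group, $\pi$ can be chosen so that these minors all have absolute value at least $c(p)$. Write $T\operatorname{diag}(e^{t_i/2})$ as a lower triangular matrix times an orthogonal matrix. It follows that each $t$ has a permutation $\pi$ with
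$$
\beta_k(S(t))=2\log|\det T_{[k],\pi([k])}|+\sum_{i\le k}t_{\pi(i)}+O(1),\qquad k=1,\dots,p .
$$
Among $p!+1$ equally spaced points spanning $J$, two share a permutation. All partial sums of their difference, taken in that order, are $O(1)$. Hence $J$ has bounded length.

*Step 4: slow variation.* Apply (7) to $\hat F$ with $t'\in\Pi$. Every point $S$ of the flat is within distance $C(F_g(S)-F_g(S_g)+1)$ of $\Pi$, provided the flat contains $S_g$. Using this for $S$ and for $S_g$, together with Step 3, we obtain
$$
F_g(S)\ge F_g(S_g)+c\operatorname{dist}(S,S_g)-C
$$
for all $S$. Choose $R$ with $cR-C\ge3$.

Suppose $\operatorname{dist}(S,S_g)\le R$ and $|S_g^{-1/2}(g'-g)|\le\eta$. Then $\|S^{1/2}\|\le e^{R/2}$ and $|S^{-1/2}(g'-g)|\le e^{R/2}\eta$. By (6), used in both directions, a small fixed $\eta$ ensures $|F_{g'}(S)-F_g(S)|\le1$.

Consequently $F_{g'}(S)>F_{g'}(S_g)$ whenever $\operatorname{dist}(S,S_g)=R$. Convexity on a flat through $S_g$ and $S_{g'}$ gives $\operatorname{dist}(S_g,S_{g'})<R$. This proves (c). ∎

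### 4. From ellipsoids to a convex partition

**Lemma A.2.** *Let $|\cdot|_g$, $g\in\mathcal G'$, be a continuous family of Euclidean norms whose unit balls $E_g$ lie in the ordinary ball of radius $b/4$. Suppose that, for some $A\ge1$,*
$$
|h-g|_g\le1\quad\Longrightarrow\quad A^{-1}|\cdot|_g\le|\cdot|_h\le A|\cdot|_g ,
$$
*and that $|E_g|\ge V$ on $\mathcal G$. Then $\mathcal G$ has a partition into at most $C/V$ convex sets $P$ such that $P\subset g+E_g$ for every $g\in P$. The constant depends only on $p$, $A$ and $|\mathcal G'|$.*

*Proof. Step 1: smoothing.* Let $\mathcal G''$ be the closed $b/2$-neighborhood of $\mathcal G$. For $g\in\mathcal G''$, define the quadratic form
$$
q_g(v)=\int_{\mathcal G'}(1-|g-h|_h)_+\,|v|_h^2\,\frac{dh}{|E_h|}.
$$
Where the first factor is nonzero, the norms at $g$ and $h$ are comparable and $h\in g+AE_g$. That factor is at least $1/2$ on $g+E_g/(2A)$. Hence $q_g(v)\asymp|v|_g^2$. The same comparisons give
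$$
|q_{g'}(v)-q_g(v)|\le C|g'-g|_g\,|v|_g^2\qquad\text{if }|g'-g|_g\le1 .
$$
Put $\|v\|_g=q_g(v)^{1/2}/\varepsilon$, where $\varepsilon$ is a small constant depending on $p$ and $A$. Then $\|v\|_g\le100$ implies $v\in E_g$. For $g,h\in\mathcal G''$,
$$
\|h-g\|_g\le100\quad\Longrightarrow\quad\|\cdot\|_h=(1+O(\varepsilon))\|\cdot\|_g . \tag{8}
$$

Choose a maximal set $\mathcal Z\subset\mathcal G''$ with $\|z-z'\|_z\ge1/2$ for all distinct $z,z'\in\mathcal Z$. It is finite by compactness. By (8) and volume comparison, at most $C(p)$ of its points are within $\|\cdot\|_z$-distance $30$ of any $z\in\mathcal Z$. By maximality and (8), for $g\in\mathcal G$,
$$
\|h-g\|_g\le2\quad\Longrightarrow\quad\|h-z\|_g<1\ \text{ for some }z\in\mathcal Z. \tag{9}
$$

*Step 2: removing near ties.* Given $\omega\in[0,1]^{\mathcal Z}$, define the linear cost
$$
c_g(\mu)=\sum_{z\in\mathcal Z}\mu_z\big(\|z-g\|_g^2+\omega_z\big).
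$$
A *circuit* is a vector $\mu$ of minimal support satisfying $\sum\mu_z=0$, $\sum\mu_zz=0$ and $\sum|\mu_z|=1$. Its support has at most $p+2$ points and determines it up to sign. Call it *local to $g\in\mathcal G$* if its support is within $\|\cdot\|_g$-distance $10$ of $g$.

The cost of a circuit is unchanged if each $z-g$ is replaced by $z-z_0$, for a fixed point $z_0$ of its support. By (8), its costs at any two points to which it is local differ by $O(\varepsilon)$.

For each circuit that is local somewhere, fix one such point $g_\mu$. Choose the $\omega_z$ independently and uniformly. Since some $|\mu_z|\ge1/(p+2)$,
$$
\Pr\big(|c_{g_\mu}(\mu)|\le\tau\big)\le2(p+2)\tau .
$$
Each of these events shares variables with at most $C(p)$ others. The Lovász local lemma [18] states that events of probability at most $q$, each independent of all but $\Delta$ others, can be avoided simultaneously if $eq(\Delta+1)\le1$. So all these events can be avoided for some $\tau=\tau(p)>0$.

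Taking $\varepsilon$ small compared with $\tau$, we obtain weights $\omega$ such that *the cost of a circuit is nonzero and has the same sign at all points to which the circuit is local.*

*Step 3: the regions.* For $g\in\mathcal G$, minimize $c_g(\rho)$ over probability vectors $\rho$ on $\mathcal Z$ with barycenter $g$. This program is feasible, because by (9) every closed half-space containing $g$ meets $\mathcal Z$.

Let $\rho$ be optimal, with support $\sigma$. By duality, some affine function is at most $\|z-g\|_g^2+\omega_z$ on $\mathcal Z$, with equality on $\sigma$. Completing the square gives a point $o$ and a number $s\ge0$ with
$$
\|z-o\|_g^2\ge s^2-1\quad(z\in\mathcal Z),\qquad \|z-o\|_g\le s\quad(z\in\sigma).
$$
In particular $\|g-o\|_g\le s$. If $s\ge2$, the segment from $g$ to $o$ contains a point $h$ with $\|h-g\|_g\le2$ and $\|h-o\|_g\le s-2$. Then (9) gives $z\in\mathcal Z$ with $\|z-o\|_g<s-1\le\sqrt{s^2-1}$, a contradiction. Hence $s<2$, and $\sigma$ is within distance $4$ of $g$.

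Let $\rho'$ be any probability vector on $\sigma$ whose barycenter $g'$ lies in $\mathcal G$, and let $\rho''$ be optimal for $g'$. We claim that $\rho''=\rho'$.

Suppose not. A nonzero affine dependence is a positive combination of circuits whose nonzero entries have the same signs as its own [19]. Apply this to $\rho''-\rho'$. The resulting circuits are local to both $g$ and $g'$. Since $c_{g'}(\rho''-\rho')\le0$, one of them satisfies $c_{g'}(\mu)\le0$. By Step 2, $c_g(\mu)<0$. The negative entries of $\mu$ lie in $\sigma$, so adding a small multiple of $\mu$ to $\rho$ keeps it feasible and lowers its cost. This contradiction proves the claim.

Taking $\rho'=\rho$ shows that the optimizer is unique. Write $\sigma(g)$ for its support. For each support $\sigma$ that occurs, the claim gives
$$
\{g\in\mathcal G:\sigma(g)=\sigma\}=\mathcal G\cap\operatorname{relint}\operatorname{conv}\sigma .
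$$
These sets are convex and partition $\mathcal G$. Each lies in $g+E_g$ for every one of its points $g$.

*Step 4: counting.* Consider the points $z$ belonging to some $\sigma(g)$. By (8), their $\|\cdot\|_z$-balls of radius $1/5$ are disjoint, lie in $\mathcal G''$, and have volume at least $cV$. There are therefore at most $C/V$ such points. Each belongs to at most $C(p)$ supports. ∎

### 5. End of the proof

Decrease $\eta$ so that $\eta\le\min(1,b/4)$, and apply Lemma A.2 to $|v|_g=|S_g^{-1/2}v|/\eta$. By Lemma A.1(b), we obtain at most $C\delta^{-D_m}$ convex regions. By Lemma A.1(a) and (6), $\chi$ varies by at most $C\delta$ on each region. Taking any point of a region as its representative gives a loss at most $C\delta^\kappa$ everywhere. Thus $L_M\le CM^{-\kappa/D_m}$.

Comparison with (4) gives $D(g)\le D_m$ at every interior point. Hence $D=D_m$, which is rational. At an interior point where $D_m(\cdot)$ is maximal, $D(g_0)=D$. There, (4) gives the matching lower bound. ∎

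## Appendix B: Proof of Proposition III.3 and Example 2

**Part 1.** Take an admissible basis and put $U_s=\operatorname{span}\{e_i:a_i<s\}$ for $0<s<1$. By (1), $U_s\subset\mathcal K_g$ and $B_g(U_s,U_{1-s})=0$. Therefore
$$
(p-\dim U_s)+(p-\dim U_{1-s})\ge2r(g)+\nu(g).
$$
The integral of the left side over $(0,1)$ is $2\sum a_i$. This proves the lower bound.

For the upper bound, let $(U,W)$ attain $\nu(g)$. Since $B_g$ is symmetric, so does $(U\cap W,U+W)$. We may thus assume $U\subset W$. Choose a basis adapted to $U\subset W\subset\mathcal K_g\subset\mathbb R^p$, and give its four successive blocks the weights $t,\frac12,1-t,1$, where $0\le t\le\frac12$. Condition (1) holds for $|\alpha|\le2$, and the total weight is
$$
r(g)+\frac{\nu(g)}2+t\,\big(p-r(g)-\nu(g)\big).
$$
With $t=1/3$, every $\alpha$ with $|\alpha|\ge3$ has weight at least one. This proves the upper bound. If $\chi$ has degree at most two, we may take $t=0$.

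**Part 2.** This follows from Part 1, since $p-r(g)-\nu(g)$ is a nonnegative integer.

**Part 3.** The lower bound follows from Part 1. For the upper bound, it suffices to consider a dense set of points. We take the interior points near which either $\chi$ is constant, or $r(\cdot)=1$ and $\nu(\cdot)$ is constant. In the first case $D(g)=0$.

In the second case, the level set is a hypersurface whose second fundamental form has constant rank $\nu(g)$. Let $U$ be its null space at $g$. By a classical theorem [20], the hypersurface contains a neighborhood of $g$ in $g+U$, and its tangent hyperplane is constant there. The weights $0,\frac12,1$ on a basis adapted to $U\subset\mathcal K_g\subset\mathbb R^p$ are therefore admissible. Their sum is $1+\nu(g)/2$.

**Part 4.** The interior points of rank $r$ form a dense open set. There the level sets are submanifolds, and their second fundamental forms vanish exactly where $B_g=0$. If they are all locally affine, weights $0$ on $\mathcal K_g$ and $1$ on a complement are admissible, so $D=r$. Otherwise $\nu(g)\ge1$ at some point of rank $r$, and Part 1 applies. ∎

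**Example 2.** At a base point $g_0$, the nonlinear part of $\chi(g_0+g)-\chi(g_0)$ is
$$
\big(u(y-\Gamma_0^{\mathsf T}u)^{\mathsf T}+(X-u_0u^{\mathsf T}-uu_0^{\mathsf T})\Gamma-uu^{\mathsf T}\Gamma,\ \ \operatorname{tr}\Gamma^{\mathsf T}\Gamma\big).
$$
The linear part can be absorbed into $(Z,w)$. Thus the increment equals $\chi$ composed with an invertible linear map, and $D(g_0)=D(0)$. The map without the cubic term has the same property. The two maps agree to second order at $0$, which proves the assertion about their derivatives.

At $0$, give $(u,y,X,\Gamma,Z,w)$ the weights $(\frac14,\frac34,\frac12,\frac12,1,1)$. They are admissible, with total $109/4$. Without the cubic term, the weights $(0,1,\frac12,\frac12,1,1)$ are admissible, with total $27$.

For the lower bound, take $m=3$ and minimize $F_0^0$, defined in the proof of Lemma A.1. As in Step 1 there, the minimizer $S$ is unique and $n_0(S^{1/2})\le\delta$. Comparison with the matrix given by (3) yields $\det S\ge c\,\delta^{2D(0)}$.

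The function $F_0^0$ is invariant under the natural action of $\mathrm O(4)\times\mathrm O(3)$. It is also invariant under $(X,\Gamma)\mapsto(-X,-\Gamma)$, which only changes the sign of the third derivative at $0$. Under these symmetries, $\mathbb R^{42}$ splits into seven inequivalent irreducible summands: $u,y,\Gamma,Z,w$, and the scalar and traceless parts of $X$. By uniqueness and Schur's lemma, $S^{1/2}$ acts as a scalar on each.

Call these scalars $s_u,s_y,s_\Gamma,s_Z,s_w$, and let $s_X$ be the larger of the two for $X$. The bound on $n_0$ shows that $s_Z$, $s_w$, $s_us_y$, $s_Xs_\Gamma$, $s_u^2s_\Gamma$ and $s_\Gamma^2$ are all $O(\delta)$. Hence
$$
\sqrt{\det S}\le s_Z^{12}s_w\,(s_us_y)^3(s_Xs_\Gamma)^{10}(s_u^2s_\Gamma)^{1/2}(s_\Gamma^2)^{3/4}\le C\delta^{109/4}.
$$
Letting $\delta\to0$ gives $D(0)\ge109/4$. ∎

## Appendix C: Proof of Proposition IV.1

Let $g$ and $g'=g+T\xi$ lie in $\mathcal G$, with $|\xi|\le\sqrt p$. Taylor's formula for $y\mapsto\chi(g+Ty)$ and its derivatives gives
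$$
|\chi(g')-\chi(g)|+n_{g'}(T)\le C\big(n_g(T)+\|T\|^{m+1}\big). \tag{10}
$$

We show by induction that after $j\le m$ refinements, each region $P$ and its matrix $T$ have three properties:

- $P$ lies in a translate of $\lambda^{-1}T[0,1]^p$;
- $\|T\|\le\lambda^{-1}$;
- $n_g(T)\le C_j\lambda^{-j-1}$ for all $g\in P$.

They hold for $j=0$. Suppose they hold for some $j<m$, and let $g$ and $T'$ be chosen as in the algorithm. Clearly $\|T'\|\le\|T\|$. For $g'\in P$, the vector $\xi=T'^{-1}(g'-g)$ satisfies
$$
|\xi_i|\le\sqrt p\,\lambda^{a_i-1},\qquad|\xi|\le\sqrt p . \tag{11}
$$
By (3) and (10),
$$
n_{g'}(T')\le C\big(C_j\lambda^{-j-2}+\lambda^{-m-1}\big)\le C_{j+1}\lambda^{-j-2}.
$$
Each new piece lies in a translate of $\lambda^{-1}T'[0,1]^p$ by construction. This completes the induction.

By (11), each region splits into at most $\prod_i(2\sqrt p\,\lambda^{a_i}+2)\le C\lambda^D$ convex pieces. There are $O(\lambda^{2p})$ initial regions, and hence $O(\lambda^{2p+mD})$ final ones. By (10), $\chi$ varies by $O(\lambda^{-m-1})$ on each final region. Assumption (H2) gives the stated loss. ∎

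## References

[1] H. Zou, C. Zhang, S. Lasaulce, L. Saludjian, and H. V. Poor, "Goal-oriented quantization: Analysis, design, and application to resource allocation," *IEEE J. Sel. Areas Commun.*, vol. 41, 2023; arXiv:2209.15347.

[2] R. M. Gray and D. L. Neuhoff, "Quantization," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[3] N. Shlezinger, Y. C. Eldar, and M. R. D. Rodrigues, "Hardware-limited task-based quantization," *IEEE Trans. Signal Process.*, vol. 67, 2019.

[4] J. Armstrong, "When is knowing the optimum enough? Quantization for quadratic power scheduling," arXiv:2609.20882, 2026.

[5] O. Davydov, "Approximation by piecewise constants on convex partitions," *J. Approx. Theory*, vol. 164, 2012.

[6] O. Davydov, O. Kozynenko, and D. Skorokhodov, "Optimal approximation order of piecewise constants on convex partitions," arXiv:1904.09005, 2019.

[7] J.-M. Mirebeau, "Optimal meshes for finite elements of arbitrary order," *Constr. Approx.*, vol. 32, 2010.

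[8] P. T. Gressman, "On the Oberlin affine curvature condition," *Duke Math. J.*, vol. 168, 2019.

[9] A. N. Varchenko, "Newton polyhedra and estimation of oscillating integrals," *Funct. Anal. Appl.*, vol. 10, 1976.

[10] G. Kempf and L. Ness, "The length of vectors in representation spaces," in *Algebraic Geometry*, Lecture Notes in Math. 732, Springer, 1979.

[11] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983, Sec. 1.4.

[12] J.-D. Boissonnat, C. Wormser, and M. Yvinec, "Anisotropic Delaunay mesh generation," *SIAM J. Comput.*, vol. 44, 2015.

[13] J.-D. Boissonnat, R. Dyer, and A. Ghosh, "A probabilistic approach to reducing algebraic complexity of Delaunay triangulations," in *Proc. European Symposium on Algorithms*, 2015.

[14] M. Fortin and C. Reutenauer, "Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank," *Sém. Lothar. Combin.*, vol. 52, 2004.

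[15] A. Garg, L. Gurvits, R. Oliveira, and A. Wigderson, "Operator scaling: Theory and applications," *Found. Comput. Math.*, vol. 20, 2020.

[16] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Math. 1834, Springer, 2004.

[17] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.

[18] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed., Wiley, 2016, Ch. 5.

[19] R. T. Rockafellar, "The elementary vectors of a subspace of $\mathbb R^N$," in *Combinatorial Mathematics and Its Applications*, Univ. of North Carolina Press, 1969.

[20] S.-S. Chern and R. K. Lashof, "On the total curvature of immersed manifolds," *Amer. J. Math.*, vol. 79, 1957.
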